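# CAN A PLANTED RELU NETWORK BE RECOVERED EXACTLY WITHOUT NORM BOUNDS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-hidden-layer ReLU network with positive output weights can now be approximated in polynomial time from Gaussian samples. Recovering all of its neurons is more demanding. For arbitrary width, existing guarantees pay polynomially for the ratio between the largest and smallest neuron norms, and the available exact-recovery theorem is polynomial only when the angular separation is constant. We remove both restrictions.

Let $f_W(x)=\sum_{\ell=1}^k\mathrm{ReLU}(w_\ell^\top x)$ with $x\sim\mathcal N(0,I_d)$, and suppose that the lines spanned by the weights are $\Delta$-separated. We recover the function, and every weight up to sign, *exactly*, from $d\cdot\mathrm{poly}(k,1/\Delta,\log d)$ samples and with $\mathrm{poly}(d,k,1/\Delta)$ real-arithmetic operations. The norms of the weights enter neither bound, not even logarithmically. Exact recovery can require $\Omega(d(k+1/\Delta))$ samples, so the remaining dependencies cannot be removed. It follows that learning a separated network is polynomial-time equivalent to orienting its weights. Under positive independence with margin $\eta$, orientation needs no further samples and time polynomial in $d,k,\log(1/\eta)$. The algorithm finds neurons one at a time. After each discovery, an instrumental-variable regression reduces the errors of all known neurons far below the scale of the unknown ones, however small that scale is.

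## 1 INTRODUCTION

A basic test of our understanding of neural networks is whether their parameters can be reconstructed from random input–output pairs. We consider the planted model

$$f_W(x)=\sum_{\ell=1}^k\mathrm{ReLU}(w_\ell^\top x),\qquad x\sim\mathcal N(0,I_d),$$

whose width $k$ may greatly exceed $d$. With $w_0=\sum_{\ell=1}^k w_\ell$, it can be written as

$$2f_W(x)=w_0^\top x+\sum_{\ell=1}^k|w_\ell^\top x|.\tag{1}$$

Recovery therefore has two parts: finding the vectors $\pm w_\ell$, and choosing signs that make them add up to $w_0$.

Anonymous (2027) showed that the second part can be NP-hard, and proved exact recovery under three conditions. The norms must lie in $[r,1]$, the absolute pairwise cosines must be at most a fixed $\rho<1$, and the weights must lie in a half-space with margin $\eta$. Their sample bound is polynomial in $1/r$ and $1/\eta$. It also contains a factor $k^{\Omega(1/\Delta^2)}$ as $\Delta=\sqrt{1-\rho^2}$ tends to zero.

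Diakonikolas et al. (2026) and Zheng (2026) approximate any positive network in fully polynomial time, and they locate the directions of its heavy neurons. Seeing every neuron with these methods still costs $\mathrm{poly}(1/r)$. For instance, if $\|w_\ell\|=2^{-\ell}$, all of these recovery bounds are exponential in $k$, even for orthogonal weights.

We therefore ask:

> *Does angular separation alone allow exact reconstruction of a planted network in polynomial time, whatever the sizes of its neurons?*

The answer is yes. We prove the following.

- **A statistical baseline.** If two weights form an angle $\alpha$, exact recovery needs at least $d\max\{k,1/\alpha\}$ samples.

- **Orientation is the only computational obstruction.** For any class of networks with inverse-polynomial separation, exact learning is tractable if and only if choosing the signs is tractable.

- **Exact recovery without norm bounds.** Our main theorem recovers every term of (1) exactly, with a number of samples nearly linear in $d$. The cost is a fixed polynomial in $d,k,1/\Delta$ and does not depend on $r$. The margin $\eta$ affects only the running time of the final orientation step, through $\log(1/\eta)$.

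We use the *Gaussian real-arithmetic model* of Anonymous (2027, Definition B.2). Arithmetic, comparisons, square roots and Gaussian draws each cost one operation, and $\pi$ is available. We use no eigendecomposition or linear-programming oracle. We prove stability under rounding of the labels, but make no claim about bit complexity. Our exponents are universal, though large and unoptimized.

## 2 THE STATISTICAL COST OF EXACT RECOVERY

We first determine which parameters any sample bound must involve. For $\ell\ge1$, write $r_\ell=\|w_\ell\|$ and $u_\ell=w_\ell/r_\ell$.

**Assumption 2.1 (Angular separation).** *The weights are nonzero, and for some $\Delta\in(0,1]$,*
$$\sin\angle(u_i,u_j)=\sqrt{1-(u_i^\top u_j)^2}\ \ge\ \Delta\qquad\text{for all }i\ne j.$$

Two nearly parallel neurons act as one neuron outside a thin wedge of inputs. Counting the samples in that wedge gives an elementary lower bound.

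**Theorem 2.2 (Sample lower bound).** *Let $W^\circ\in\mathbb R^{d\times k}$ have nonzero columns, two of which form an angle $\alpha>0$. Suppose an estimator uses $n$ samples and, for every $W$ in some neighborhood of $W^\circ$, returns the set of columns of $W$ with probability at least $2/3$. Then $n\ge d\max\{k,1/\alpha\}$.*

For example, let $d,k\ge2$ and $\Delta\le1/(2k)$, and take $k$ coplanar unit vectors at consecutive angles $2\Delta$. A whole neighborhood of this network satisfies Assumption 2.1, and recovery there needs $d\max\{k,1/(2\Delta)\}$ samples. Polynomial dependence on $1/\Delta$ is thus unavoidable even when all norms are comparable.

## 3 HARDNESS OF LEARNING REDUCES TO ORIENTATION

The *orientation problem* for a class $\mathcal W$ of weight matrices is the following. For an unknown $W\in\mathcal W$, one is given $w_0=\sum_\ell w_\ell$ and the vectors $\pm w_1,\dots,\pm w_k$, in arbitrary order and with arbitrary signs. One must return $\{w_1,\dots,w_k\}$. The problem involves no samples.

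**Theorem 3.1 (Learning is equivalent to orientation).** *Suppose every member of $\mathcal W$ satisfies Assumption 2.1 with $1/\Delta$ bounded by a fixed polynomial in $d,k$. The following are equivalent.*

1. *The weights of every network in $\mathcal W$ can be recovered exactly from Gaussian samples, with probability at least $2/3$, in $\mathrm{poly}(d,k)$ operations.*
2. *The orientation problem for $\mathcal W$ can be solved with probability at least $2/3$ in $\mathrm{poly}(d,k)$ operations.*

The implication from 1 to 2 is the simulation behind the hardness theorem of Anonymous (2027). The converse follows from our main theorem. It shows that separated networks have no other source of hardness.

## 4 TRACTABLE LEARNING UNDER ANGULAR SEPARATION

Reconstructing (1) requires only Assumption 2.1. To determine the signs as well, we use the condition introduced by Anonymous (2027).

**Assumption 4.1 (Positive independence).** *For some $\eta\in(0,1]$ and all $\alpha_1,\dots,\alpha_k\ge0$,*
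$$\Big\|\sum_\ell\alpha_\ell w_\ell\Big\|\ge\eta\sum_\ell\alpha_\ell\|w_\ell\|.$$

Table 1 summarizes the algorithm. It maintains an estimate $v_0$ of $w_0$ and a list $(v_\ell)$ of estimated neurons.

| Algorithm PEEL | Input: $d,k,\Delta$ and samples $(x,y)$ with $y=2f_W(x)$ |
|---|---|
| **Step 1: Initialization** | Start with an empty list and go to Step 4. |
| **Step 2: Residual test** | Set $Y(x)=y-v_0^\top x-\sum_\ell\lvert v_\ell^\top x\rvert$. Stop if the list has $k$ entries or if $Y\le0$ at one fresh sample. |
| **Step 3: Neuron detection** | Estimate one new neuron from compressed high-order moments of $Y$, and append it to the list. |
| **Step 4: Instrumented refinement** | Repeatedly freeze the signs of $v_\ell^\top x$ and refit $v_0$ and all listed neurons, using high-frequency test functions. Return to Step 2. |
| **Step 5: Sign orientation** | After stopping, solve the orientation problem for the recovered vectors. |

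*Table 1: Overview of Algorithm PEEL.*

**How the steps fit together.** Let $R$ be the sum of the norms of the neurons not yet found.

- **Detection (Step 3).** If the current errors are a small fraction of $R$, the residual is close to a positive network. This step finds one of its heavier neurons.
- **Refinement (Step 4).** Removing that neuron may reduce $R$ by an arbitrary factor. This step makes all errors a small fraction of the *new* $R$, at a cost independent of that factor. After the last neuron is found, $R=0$ and the errors vanish.
- **Orientation (Step 5).** The signs are chosen from exact vectors, so this step does not have to tolerate sampling error.

**Theorem 4.2 (Exact recovery without norm bounds).** *Suppose Assumption 2.1 holds, and let $\delta\in(0,1/2)$.*

*(a) Repeating Steps 1–4 and taking the majority output uses*
$$d\cdot\mathrm{poly}(k,1/\Delta,\log d)\cdot\log(1/\delta)\ \text{ samples}\quad\text{and}\quad\mathrm{poly}(d,k,1/\Delta,\log(1/\delta))\ \text{ operations}.$$
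*With probability at least $1-\delta$, it returns $w_0$ exactly, and $w_1,\dots,w_k$ exactly up to order and sign. In particular, it determines $f_W$ at every input.*

*(b) If Assumption 4.1 holds with a given $\eta$, the signs can then be found with no further samples and $\mathrm{poly}(d,k,\log(2/\eta))$ further operations.*

*(c) Suppose instead that $W$ is random, and that the first coordinates of its columns are independent, lie in $[-1,1]$, and have densities at most $1/\sigma$, for a given $\sigma\in(0,1]$. Then, with additional failure probability at most $\delta$, the signs can be found with no further samples and $\mathrm{poly}(d,k,\log\frac1{\sigma\delta})$ further operations.*

Parts (a) and (b) give exact polynomial-time recovery for arbitrary norms, inverse-polynomial separation and exponentially small margin. By Theorem 2.2, the dependence of the sample bound on $d$ is optimal up to logarithmic factors. Part (c) applies a standard lattice argument to the exact output of (a), and covers networks that lie in no half-space. Theorem C.3 gives explicit exponents and allows rounded labels.

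## 5 RELATED WORK

**Learning the Function under Gaussian Inputs.** Diakonikolas & Kane (2025) learn positive networks to $L_2$ error $\epsilon$ in time $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$. Diakonikolas et al. (2026) and Zheng (2026) achieve $\mathrm{poly}(d,k,1/\epsilon)$ by combining moments of logarithmic order with Gaussian localization. Liu & Yan (2027) allow a fixed number of negative output weights. An $L_2$ guarantee permits the learner to ignore neurons below the target accuracy.

**Implicit Moments and Tensor Decomposition.** Step 3 uses the nested compression of Liu & Li (2022) and Diakonikolas & Kane (2025). The trace argument showing that compression losses add appears in Zheng (2026). Separating components by a random contraction is classical (see Anandkumar et al., 2014). Our moment estimator is a discrete form of the relation between Hermite polynomials and iterated integrals (Itô, 1951). Do & Dao (2026) also combine Gaussian splitting with compressed tensors, for Gaussian mixtures, with variance exponential in the order.

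**Local Refinement.** Deflation for ReLU networks appears in Chen et al. (2023). Refitting with frozen assignments, and obtaining exactness once a fresh batch has no wrong assignment, comes from alternating minimization for mixed regression (Yi et al., 2014; 2016). Liu (2025) uses Fourier localization to separate ridge directions with query access. Liu & Yan (2027) use Gaussian integration by parts near candidate hyperplanes to assign coefficients. Our refinement theorem concerns a *partial* list of neurons, and bounds its error in terms of the omitted neurons alone.

**Sign Orientation.** The box relaxation in Theorem 4.2(b) is due to Anonymous (2027). We apply it to one neuron at a time, which avoids dependence on the norms. Part (c) follows the subset-sum method of Lagarias & Odlyzko (1985) and Frieze (1986). Song et al. (2021) use related lattice methods in noiseless learning.

**Comparison to Other Polynomial-Time Approaches.** The closest result is Theorem C.1 of Anonymous (2027). Besides its exponential dependence on $1/\Delta^2$, its sample bound contains the factor $d^{10}r^{-16}\eta^{-4}\delta^{-7}$, and it assumes an exact linear-programming solver. Theorem 4.2 applies to every network covered there.

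The direction estimates of Diakonikolas et al. (2026), Zheng (2026) and Liu & Yan (2027, Lemma 3.2) have cost polynomial in the inverse angular accuracy and in the inverse of the smallest coefficient sought. One would expect them, followed by a local method, to give exact recovery at a cost polynomial in both $1/\Delta$ and $1/r$. Our principal advance over these works is the complete removal of $r$.

## 6 PROOF OVERVIEW AND KEY IDEAS

**Why Plain Deflation Fails.** Moment estimates from $n$ samples have error of order $n^{-1/2}$ times the scale of the labels. Subtracting such an estimate leaves an error that hides every much smaller neuron. Refitting the known neurons by least squares is not enough either. The omitted neurons correlate with the fitted ones, and can bias them by an amount of order $R$.

**Instruments That Ignore the Omitted Neurons.** For a unit vector $a$, consider
$$Z_a(x)=x\sin(\omega a^\top x)-\omega a\cos(\omega a^\top x).$$
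Its correlation with $|a^\top x|$ has size about $1/\omega$. Its correlation with a neuron at angle $\Delta$ from $a$ decays like $e^{-\omega^2\Delta^2/2}$. We use these functions as instruments: we require the empirical residual to be orthogonal to them. This makes the bias from omitted neurons negligible relative to $R$.

**Crossing an Arbitrary Gap in Scale.** With frozen signs, the known neurons are linear in their parameters. The instrumented system uses the same samples on both sides, so it reproduces this linear part with no sampling error. The known neurons contribute error only at inputs where a frozen sign is wrong, and that error contracts at every pass. After $O(\log n)$ passes, either the required accuracy has been reached, or a fresh batch is unlikely to contain a wrong sign. In the second case, one more pass takes the error directly below the scale $R$.

**High-Order Moments with Bounded Variance.** Distinguishing directions at angle $\Delta$ calls for moments of order above $1/\Delta^2$. We split $x$ into many independent Gaussian vectors and sum their tensor products over increasing sequences of indices. The resulting tensor has orthonormal entries, and its compressed entries can be computed by dynamic programming. The cost is therefore polynomial in the order.

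**Precise Proofs.** Appendices A and B prove Theorems 2.2 and 3.1. Appendix C states the guarantees for detection and refinement, combines them, and then proves each one.

## A PROOF OF THE SAMPLE LOWER BOUND (THEOREM 2.2)

Let the two columns be the first two. Choose an open ball around $W^\circ$, inside the given neighborhood, on which all columns are nonzero and $\angle(w_1,w_2)\le2\alpha$. Draw $W$ uniformly from this ball.

Fix the inputs $x_1,\dots,x_n$ and the estimator's internal randomness. The hyperplanes $\{W:w_\ell^\top x_i=0\}$ cut the ball into finitely many open cells. On each cell, the label vector is a linear function of $W$.

Suppose this linear function has a nonzero kernel vector. Along each segment of the cell parallel to that vector, the estimator's output is constant, so it is correct at only finitely many points. By Fubini's theorem, the estimator succeeds only on a null subset of the cell.

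If $n<kd$, every cell has such a kernel vector. Hence $n\ge kd$.

Next, let $N$ count the inputs at which $w_1^\top x_i$ and $w_2^\top x_i$ have opposite signs. If $N<d$ on a cell, choose $h\ne0$ orthogonal to these inputs. Then $(h,-h,0,\dots,0)$ is a kernel vector. For fixed $W$, each input is counted with probability $\angle(w_1,w_2)/\pi$. Markov's inequality gives
$$\frac23\le\mathbb P(N\ge d)\le\frac{2\alpha n}{\pi d},$$
so $n\ge d/\alpha$. ∎

## B PROOF OF THE EQUIVALENCE (THEOREM 3.1)

Suppose 1 holds. Given an orientation instance, draw Gaussian inputs and label them using (1), which does not depend on the unknown signs. These are genuine samples from $f_W$, so the learner solves the instance.

Suppose 2 holds. The correct output is a single set, so repetition and a majority vote raise the solver's success probability to $9/10$. Run the algorithm of Theorem 4.2(a) with $\delta=1/10$, and pass its output to the solver, stopping the solver at its time bound. This succeeds with probability at least $4/5$. ∎

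## C PROOFS FOR TRACTABILITY (PRECISE VERSION OF THEOREM 4.2 AND ITS PROOF)

Let $K$ be the least integer at least $\max\{K_0,k,1/\Delta,\log_2d\}$, where $K_0$ is a sufficiently large universal constant. Set

$$\varepsilon=K^{-60},\qquad n=dK^{140},\qquad m=K^3,\qquad N=4m^2,\qquad\omega=K^2.$$

The letters $C,c$ denote positive universal constants that do not depend on $K_0$. A quantity is *negligible* if it is at most $CK^Ce^{-cK}$. For large $K_0$, a negligible quantity is smaller than every fixed power of $1/K$ used below. Note that $d\le2^K$.

A *batch* consists of $n$ fresh samples, and $\widehat{\mathbb E}$ denotes the average over a batch. Each stage is analyzed conditionally on all earlier randomness. Unmarked norms are Euclidean for vectors and operator norms for matrices.

**Eigenvectors.** For a symmetric $p\times p$ matrix $A$ with $p\ge2$, a Jacobi rotation at the largest off-diagonal entry multiplies the squared off-diagonal Frobenius norm by at most $1-2/(p(p-1))$ (Golub & Van Loan, 2013, §8.5). It uses only operations of our model. Thus $p^2K$ rotations give the exact eigendecomposition of a symmetric matrix $A'$ with $\|A'-A\|_F\le e^{-K}\sqrt p\,\|A\|$.

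All eigenvectors below are computed in this way. We always have $p\le\max\{d,k^2\}$ and, on the successful events, $\|A\|\le 2K$. The change from $A$ to $A'$ is therefore negligible.

### C.1 Moment estimation

**Lemma C.1 (Weighted covariances).** *If $|h(x)|\le1$ and $\bar x=(1,x)$, then*
$$\mathbb E\big\|\widehat{\mathbb E}[h\bar x\bar x^\top]-\mathbb E[h\bar x\bar x^\top]\big\|\le C\sqrt{d/n}=CK^{-70}.$$

*Proof.* For a unit vector $p$, the variable $h(x)(p^\top\bar x)^2$ is sub-exponential with a universal parameter. By Bernstein's inequality and a $1/4$-net of the sphere, the deviation exceeds $s$ with probability at most $2\cdot9^{d+1}e^{-cn\min\{s^2,s\}}$. Integrate over $s$, using $n\ge d$. ∎

Given $x\sim\mathcal N(0,I_d)$, draw independent standard Gaussian vectors $z'_1,\dots,z'_N$ and set
$$z_i=\frac x{\sqrt N}+z_i'-\frac1N\sum_jz_j'.$$
These vectors are jointly Gaussian with $\mathbb E[z_iz_j^\top]=\mathbf 1\{i=j\}I$. Hence they are independent standard Gaussians, and $x=N^{-1/2}\sum_iz_i$. For $1\le t\le m$, define

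$$T_t=\binom N{2t}^{-1/2}\sum_{i_1<\dots<i_{2t}}z_{i_1}\otimes\dots\otimes z_{i_{2t}},$$

viewed as a $d^t\times d^t$ matrix.

**Lemma C.2 (Ordered products).** *The entries of $T_t$ are orthonormal in $L_2$. For every unit vector $u$,*
$$\mathbb E\big[|u^\top x|\,T_t\big]=\kappa_t\,u^{\otimes t}(u^{\otimes t})^\top,\qquad\kappa_t=(-1)^{t-1}\sqrt{\tfrac2\pi}\binom N{2t}^{1/2}\frac{(2t-3)!!}{N^t},$$
*where $(-1)!!=1$. Moreover, $|\kappa_t|\ge1/(6t^{3/2})$.*

*Proof.* Each summand of $T_t$ has orthonormal entries. Two different summands are uncorrelated, because some $z_i$ occurs in only one of them. This proves the first claim.

Put $\gamma_i=u^\top z_i$ and $\gamma=u^\top x$. The components of the $z_i$ orthogonal to $u$ are centered, mutually independent, and independent of all the $\gamma_j$. Each summand therefore contributes $\mathbb E[|\gamma|\gamma_1\cdots\gamma_{2t}]\,u^{\otimes2t}$.

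Let $h_{2t}$ be the probabilists' Hermite polynomial. Then
$$\mathbb E[\gamma_1\cdots\gamma_{2t}\mid\gamma]=N^{-t}h_{2t}(\gamma).$$
Indeed, both sides have inner product $(s/\sqrt N)^{2t}$ with $e^{s\gamma-s^2/2}$ for every real $s$, and these exponentials span a dense subspace of the square-integrable functions of $\gamma$. Two integrations by parts give
$$\mathbb E[|\gamma|h_{2t}(\gamma)]=\sqrt{2/\pi}\,h_{2t-2}(0)=\sqrt{2/\pi}\,(-1)^{t-1}(2t-3)!!.$$
This proves the formula for $\kappa_t$. Finally, since $N\ge4t^2$,
$$\kappa_t^2=\frac2\pi\prod_{j=0}^{2t-1}\Big(1-\frac jN\Big)\cdot\frac{(2t-3)!!}{(2t-2)!!}\cdot\frac1{2t(2t-1)}\ge\frac2\pi\cdot\frac12\cdot\frac1{(2t)^3}\ge\frac1{36t^3}.\qquad∎$$

### C.2 Complete specification of Steps 2–4

We allow a known bound $\tau\ge0$ on the label error. Exact labels correspond to $\tau=0$.

**Step 2.** Stop if the list has $k$ entries, or if $Y(x)\le K^{10}\tau$ at one fresh sample.

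**Step 3: compression.** For $t=1,\dots,m$, use a new batch to construct matrices $\widetilde P_t$ and $P_t$, with orthonormal rows, that act on $(\mathbb R^d)^{\otimes t}$. For $t=1$, set
$$\widetilde P_1=I_d,\qquad\widehat B_1=\sqrt{\pi/2}\;\widehat{\mathbb E}[Y(xx^\top-I)].$$
For $t\ge2$, set
$$\widetilde P_t=P_{t-1}\otimes P_1,\qquad\widehat B_t=\text{the symmetric part of }\ \kappa_t^{-1}\widehat{\mathbb E}\big[Y\,\widetilde P_tT_t\widetilde P_t^\top\big].$$
Let the rows of $Q_t$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat B_t$, or for all its eigenvalues if there are fewer than $k$. Put $P_t=Q_t\widetilde P_t$. These maps are stored only through the matrices $Q_t$.

The entries of $\widehat B_t$ can be computed without forming $T_t$. For vectors $x_1,\dots,x_t$, we have $\widetilde P_t(x_1\otimes\dots\otimes x_t)=p_{t-1}\otimes P_1x_t$, where $p_1=P_1x_1$ and $p_s=Q_s(p_{s-1}\otimes P_1x_s)$. Each coordinate is thus a product of $t$ matrices of size at most $k\times k$, the $s$-th of which is linear in $x_s$. Up to normalization, an entry of $\widetilde P_tT_t\widetilde P_t^\top$ consequently has the form
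$$\sum_{i_1<\dots<i_{2t}}L_{2t}(z_{i_{2t}})\cdots L_1(z_{i_1})$$
for known matrices $L_s(\cdot)$ of this size. This sum equals $A_{2t,N}$, where $A_{0,i}=1$, $A_{s,0}=0$ for $s\ge1$, and
$$A_{s,i}=A_{s,i-1}+L_s(z_i)A_{s-1,i-1}.$$
The cost is $\mathrm{poly}(d,K)$.

**Step 3: extraction.** For a matrix $M$ on a product of two spaces, define the contraction $M[G]$ by linearity from $(X\otimes X')[G]=\langle X',G\rangle X$. Draw $G=(\Gamma+\Gamma^\top)/2$, where $\Gamma\in\mathbb R^{d\times d}$ has independent standard Gaussian entries. Let $q$ be a unit eigenvector of $\widehat B_m[P_1GP_1^\top]$ whose eigenvalue has largest modulus. Form
$$\widehat D=P_1^\top(q\otimes I)^\top\widehat B_m(q\otimes I)P_1.$$
Return $\hat r\hat u$, where $\hat r$ is the largest eigenvalue of $\widehat D$ and $\hat u$ is a corresponding unit eigenvector.

**Step 4.** Trigonometric functions are not operations of the model. We therefore put $L=2^K$ and use
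$$\chi(s)=\Big(\frac{L+\mathrm is}{\sqrt{L^2+s^2}}\Big)^{L}=e^{\mathrm iL\arctan(s/L)},$$
which is computed by $K$ squarings. It satisfies
$$|\chi(s)|=1,\qquad\chi(-s)=\overline{\chi(s)},\qquad|\chi(s)-e^{\mathrm is}|\le|s|^3/(3L^2).\tag{2}$$
For a unit vector $a$, define
$$Z_a(x)=x\,\mathrm{Im}\,\chi(\omega a^\top x)-\omega a\,\mathrm{Re}\,\chi(\omega a^\top x).$$

One *pass* takes the current list, sets $a_\ell=v_\ell/\|v_\ell\|$, and forms the stacked vectors
$$\Phi(x)=\big(x,\ (\mathrm{sgn}(a_\ell^\top x)\,x)_\ell\big),\qquad Z(x)=\big(x,\ (Z_{a_\ell}(x))_\ell\big).$$
On a new batch, it solves the square linear system
$$\widehat{\mathbb E}[Z\Phi^\top]\,\mathbf v=\widehat{\mathbb E}[Zy].\tag{3}$$
The blocks of $\mathbf v$ become the new $v_0$ and $(v_\ell)$. Step 4 performs $2K+1$ passes. The algorithm declares failure if a system is singular or a listed vector is zero.

### C.3 Formal statement and proof architecture

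We prove a slightly more general result, in which $w_0$ is arbitrary and $k$ is only an upper bound on the width.

**Theorem C.3 (Rigorous version of Theorem 4.2(a)).** *Let $F(x)=w_0^\top x+\sum_{\ell=1}^{k'}|w_\ell^\top x|$, where $1\le k'\le k$ and $w_1,\dots,w_{k'}$ satisfy Assumption 2.1. Let $y(\cdot)$ be a fixed measurable function with $|y-F|\le\tau$, where*
$$0\le\tau\le K^{-66}\min_{\ell\ge1}r_\ell.$$
*Steps 1–4 use at most $dK^{145}$ samples $(x,y(x))$ and $\mathrm{poly}(d,K)$ operations. With probability at least $9/10$, they return $v_0,\dots,v_{k'}$ such that, after reordering $v_1,\dots,v_{k'}$ and changing their signs,*
$$\|v_\ell-w_\ell\|\le K^6\tau\qquad(0\le\ell\le k').$$

For a set $S\subseteq[k']$ of discovered neurons, define
$$g_S(x)=\sum_{\ell\in[k']\setminus S}|w_\ell^\top x|,\qquad R_S=\sum_{\ell\in[k']\setminus S}r_\ell,\qquad\varphi_S=\max\{\varepsilon R_S,\,K^6\tau\}.$$

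**Theorem C.4 (Step 3: Neuron detection).** *Suppose that $R_S>0$ and that, for some unit vectors $b_1,\dots,b_k$,*
$$|Y(x)-g_S(x)|\le\varepsilon R_S\Big(1+\sum_{j=1}^k|b_j^\top x|\Big)\qquad\text{for all }x.$$
*With probability at least $1-CK^{-2}$, Step 3 returns a vector $v$ such that, for some $\ell\in[k']\setminus S$,*
$$r_\ell\ge K^{-5}R_S\qquad\text{and}\qquad\min_\pm\|v\pm w_\ell\|\le K^{-24}R_S.$$

**Theorem C.5 (Step 4: Instrumented refinement).** *Suppose the list is $(v_\ell)_{\ell\in S}$. If $S\neq\emptyset$, suppose also that*
$$\max\Big\{\varphi_S,\ \max_{\ell\in S}\|v_\ell-w_\ell\|\Big\}\le K^{-19}\min_{\ell\in S}r_\ell.$$
*With probability at least $1-CK^{-2}$, the output of Step 4 satisfies $\|v_\ell-w_\ell\|\le\varphi_S$ for all $\ell\in S\cup\{0\}$.*

#### C.3.1 Proof of Theorem C.3

Changing the sign of a vector $w_\ell$ with $\ell\ge1$ does not change $F$. We may therefore choose its sign when it is discovered. We show that at every visit to Step 2, the list is indexed by a set $S$ for which
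$$\|v_\ell-w_\ell\|\le\varphi_S\quad(\ell\in S\cup\{0\}),\qquad r_\ell\ge K^{-5}R_S\quad(\ell\in S).\tag{4}$$
At the first visit, this is Theorem C.5 with $S=\emptyset$.

Assume (4). The residual satisfies
$$|Y(x)-g_S(x)|\le\tau+\sum_{\ell\in S\cup\{0\}}|(v_\ell-w_\ell)^\top x|.\tag{5}$$
The right side has mean at most $2K\varphi_S$. At the test sample, it is thus at most $2K^3\varphi_S$ with probability at least $1-K^{-2}$.

*Case $R_S=0$.* Here $g_S=0$ and $\varphi_S=K^6\tau$. The test sample has $|Y|\le2K^9\tau$, so the algorithm stops. The conclusion of the theorem is then (4).

*Case $R_S>0$.* Now $|S|<k$ and $R_S\ge K^{66}\tau$, so $\varphi_S=\varepsilon R_S\ge\tau$. Some undiscovered neuron has norm at least $R_S/K$. Hence $g_S(x)\ge K^{-3}R_S$ with probability at least $1-K^{-2}$. On these events,
$$Y(x)\ge(K^{-3}-2K^{-57})R_S>K^{10}\tau,$$
and the algorithm continues.

By (5), Theorem C.4 applies and gives a new index $\ell$. Put $S'=S\cup\{\ell\}$. Every neuron in $S'$ has norm at least $K^{-5}R_S$. Every listed error is at most $K^{-24}R_S$, and so is $\varphi_{S'}\le\varphi_S$. Theorem C.5 therefore applies to $S'$. Since $R_{S'}\le R_S$, it restores (4).

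There are at most $k+1$ rounds, each failing with probability at most $CK^{-2}$. The total failure probability is at most $C/K\le1/10$. Counting each test as a batch, the algorithm uses at most $km+(k+1)(2K+2)\le K^5$ batches. Each is processed in $\mathrm{poly}(d,K)$ operations. ∎

To obtain Theorem 4.2(a), take $y=F=2f_W$ and $\tau=0$, and run the algorithm $O(\log(1/\delta))$ times. In each output list, make the first nonzero coordinate of every neuron positive, and sort the neurons lexicographically. All successful runs now have identical outputs. By Hoeffding's inequality, they form a majority with probability at least $1-\delta$. ∎

### C.4 Proof of Theorem C.4 (Neuron detection)

Multiplying $Y$ by a positive constant multiplies the output by the same constant, so we may assume $R_S=1$. Write $g=g_S$. In this proof, neuron indices range over $[k']\setminus S$, so $\sum_\ell r_\ell=1$.

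**Truncation.** Let $\mathcal E$ be the event that all $|u_\ell^\top x|$ and all $|b_j^\top x|$ are at most $K$. Then $\mathbb P(\mathcal E^c)\le4Ke^{-K^2/2}$. Step 3 uses $nm\le2^KK^{143}$ inputs, so they all lie in $\mathcal E$ except with negligible probability. We may thus replace $Y$ by $Y\mathbf 1_{\mathcal E}$ in the analysis. After this replacement,
$$|Y|\le2K,\qquad\|Y-g\|_{L_2}\le(k+1)\varepsilon+\|g\|_{L_4}\mathbb P(\mathcal E^c)^{1/4}\le3K\varepsilon.\tag{6}$$

**Accuracy of the compressed moments.** Define
$$M_t=\sum_\ell r_\ell u_\ell^{\otimes t}(u_\ell^{\otimes t})^\top,\qquad B_t=\widetilde P_tM_t\widetilde P_t^\top,\qquad\xi=K^{-54}.$$
We claim that, with probability at least $1-K^{-2}$,
$$\|\widehat B_1-B_1\|\le\xi/2,\qquad\|\widehat B_t-B_t\|_F\le\xi/2\quad(2\le t\le m).\tag{7}$$

For $t=1$, we have $\mathbb E[|u^\top x|(xx^\top-I)]=\sqrt{2/\pi}\,uu^\top$. By (6) and Cauchy–Schwarz, the bias is at most $CK\varepsilon$ in operator norm. Lemma C.1 bounds the expected fluctuation by $CK^{-69}$.

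For $t\ge2$, condition on the earlier batches. By Lemma C.2, the at most $k^4$ entries of $\widetilde P_tT_t\widetilde P_t^\top$ are orthonormal, and the estimator would have mean $B_t$ if $Y$ were $g$. Bessel's inequality bounds its Frobenius bias by
$$|\kappa_t|^{-1}\|Y-g\|_{L_2}\le18K^{5.5}\varepsilon\le\xi/4.$$
Its expected squared Frobenius fluctuation is at most $k^4(2K)^2/(\kappa_t^2n)\le CK^{-125}$. Symmetrization increases neither error. Markov's inequality and a union bound over the $K^3$ levels prove (7).

**Loss from compression.** For a matrix $P$ with orthonormal rows acting on tensors of order $t$, put
$$\Lambda(P)=\sum_\ell r_\ell\big(1-\|Pu_\ell^{\otimes t}\|^2\big).$$
The inequality $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$ gives
$$\Lambda(\widetilde P_t)\le\Lambda(P_{t-1})+\Lambda(P_1).$$

The matrix $B_t$ has rank at most $k$. Its range therefore lies in the row space of some matrix $Q^*$ with orthonormal rows and the same shape as $Q_t$. Let $B_t'$ be the matrix actually diagonalized, so that $\|B_t'-B_t\|\le\xi$. Leading eigenvectors maximize the trace, and hence
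$$\operatorname{tr}(Q_tB_tQ_t^\top)\ge\operatorname{tr}(Q_tB_t'Q_t^\top)-k\xi\ge\operatorname{tr}(Q^*B'_tQ^{*\top})-k\xi\ge\operatorname{tr}B_t-2k\xi.$$
Equivalently, $\Lambda(P_t)\le\Lambda(\widetilde P_t)+2k\xi$. Starting from $\Lambda(\widetilde P_1)=0$, we obtain
$$\Lambda(\widetilde P_m)\le4km\xi\le4K^{-50}.$$

Let $\Pi=\widetilde P_m^\top\widetilde P_m$ and $\widehat M=\widetilde P_m^\top\widehat B_m\widetilde P_m$. By (7) and Cauchy–Schwarz,
$$\|\widehat M-M_m\|_F\le\xi+2\sum_\ell r_\ell\|(I-\Pi)u_\ell^{\otimes m}\|\le\xi+2\sqrt{\Lambda(\widetilde P_m)}\le\xi+4K^{-25}.$$

**Comparison with an orthogonal model.** Let $U$ have columns $u_\ell^{\otimes(m-1)}$. By separation,
$$\|U^\top U-I\|\le ke^{-(m-1)\Delta^2/2}\le Ke^{-K/4}.$$
The columns $E_\ell$ of $U(U^\top U)^{-1/2}$ are thus orthonormal, and they differ negligibly from the columns of $U$. Consequently
$$\|\widehat M-M^\circ\|_F\le\mu:=5K^{-25},\qquad\text{where }M^\circ=\sum_\ell r_\ell\,(E_\ell E_\ell^\top)\otimes(u_\ell u_\ell^\top).\tag{8}$$

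**The random contraction isolates a neuron.** We have $M^\circ[G]=\sum_\ell\lambda_\ell E_\ell E_\ell^\top$, where $\lambda_\ell=r_\ell u_\ell^\top Gu_\ell\sim\mathcal N(0,r_\ell^2)$. For $i\ne j$, the Gaussian variable $\lambda_i-\lambda_j$ has variance
$$r_i^2+r_j^2-2r_ir_j(u_i^\top u_j)^2\ge\Delta^2\max\{r_i,r_j\}^2.$$
Also $\max_\ell r_\ell\ge1/K$, and $\mathbb E\|M[G]\|_F^2\le\|M\|_F^2$ for every fixed $M$. Gaussian tail and density bounds, together with Markov's inequality, show that the following all hold with probability at least $1-CK^{-2}$:
$$\begin{gathered}|\lambda_\ell|\le Kr_\ell\ \text{ for all }\ell,\qquad\max_\ell|\lambda_\ell|\ge K^{-3},\\ |\lambda_i-\lambda_j|\ge K^{-5}\max\{r_i,r_j\}\ \text{ for }i\ne j,\qquad\|(\widehat M-M^\circ)[G]\|_F\le K\mu.\end{gathered}\tag{9}$$

Note that $\widehat M[G]=P_{m-1}^\top\,\widehat B_m[P_1GP_1^\top]\,P_{m-1}$. Allowing for the Jacobi error, $\bar q=P_{m-1}^\top q$ is therefore a unit eigenvector of a symmetric matrix within $2K\mu$ of $M^\circ[G]$. Its eigenvalue $\hat\lambda$ has largest modulus. Thus
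$$|\hat\lambda|\ge K^{-3}-2K\mu,\qquad\|(M^\circ[G]-\hat\lambda I)\bar q\|\le2K\mu.$$

It follows that some eigenvalue of $M^\circ[G]$ is within $2K\mu$ of $\hat\lambda$. That eigenvalue has modulus at least $K^{-3}/2$, so it equals some $\lambda_\ell$. By (9), $r_\ell\ge K^{-4}/2\ge K^{-5}$.

By (9) again, every other eigenvalue, including zero, is at distance at least $K^{-9}/2$ from $\lambda_\ell$. It is hence at distance at least $K^{-9}/4$ from $\hat\lambda$. The component of $\bar q$ orthogonal to $E_\ell$ therefore has norm at most $8K^{10}\mu=40K^{-15}$.

**Reading off the neuron.** We have $\widehat D=(\bar q\otimes I)^\top\widehat M(\bar q\otimes I)$. The same expression with $M^\circ$ in place of $\widehat M$ equals $\sum_jr_j(\bar q^\top E_j)^2u_ju_j^\top$. By (8),
$$\|\widehat D-r_\ell u_\ell u_\ell^\top\|\le\mu+2(40K^{-15})^2.$$
The matrix actually diagonalized is thus within $2\mu$ of $r_\ell u_\ell u_\ell^\top$. Hence
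$$\hat r\ge r_\ell-2\mu,\qquad\|\hat r\hat u-(u_\ell^\top\hat u)w_\ell\|\le2\mu.$$
These imply $r_\ell|u_\ell^\top\hat u|\ge r_\ell-4\mu$. Therefore $\min_\pm\|\hat r\hat u\pm w_\ell\|\le6\mu\le K^{-24}$. ∎

### C.5 Proof of Theorem C.5 (Instrumented refinement)

We first show that each instrument responds only to its own direction. We then bound the error of one pass, and finally show that $2K+1$ passes suffice at every scale.

**Lemma C.6 (Response of an instrument).** *For unit vectors $a,b$, let $J(a,b)=\mathbb E[Z_a(x)\,\mathrm{sgn}(b^\top x)\,x^\top]$.*

1. *There is a number $\beta\ge1/(2\omega)$ such that $\|J(a,a)-\beta I\|$ is negligible.*
2. *If $\sin\angle(a,b)\ge\Delta/2$, then $\|J(a,b)\|$ is negligible.*

*Proof.* By (2), replacing $\chi(s)$ with $e^{\mathrm is}$ changes $J(a,b)$ by at most $C\omega^44^{-K}$ in operator norm. This is negligible, so we make the replacement.

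For part 1, put $\gamma=a^\top x$. Splitting $x$ along $a$ and $a^\perp$ gives
$$J(a,a)=\mathbb E\big[|\gamma|(\gamma\sin\omega\gamma-\omega\cos\omega\gamma)\big]\,aa^\top+\mathbb E\big[\sin(\omega|\gamma|)\big]\,(I-aa^\top).$$
Apply $\mathbb E[\gamma h(\gamma)]=\mathbb E[h'(\gamma)]$ to $h(\gamma)=|\gamma|\sin\omega\gamma$. This shows that both coefficients equal $\beta(\omega)=\mathbb E\sin(\omega|\gamma|)$. Integration by parts also gives $\beta'(\omega)=\sqrt{2/\pi}-\omega\beta(\omega)$, with $\beta(0)=0$. Therefore
$$\beta(\omega)=\sqrt{\tfrac2\pi}\,e^{-\omega^2/2}\int_0^\omega e^{s^2/2}\,ds\ge\sqrt{\tfrac2\pi}\,\frac{1-e^{-\omega^2/2}}{\omega}\ge\frac1{2\omega}.$$
The first inequality follows by inserting the factor $s/\omega\le1$ in the integral.

For part 2, let $a'$ be the unit vector along the component of $a$ orthogonal to $b$. Write $x=sa'+x'$ with $x'\perp a'$, and put $\lambda=\omega a^\top a'\in[K/2,\omega]$. For unit vectors $p,q$,
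$$p^\top J(a,b)q=\mathrm{Im}\,\mathbb E\big[\mathrm{sgn}(b^\top x)(p^\top x)(q^\top x)e^{\mathrm i\omega a^\top x}\big]-\omega(p^\top a)\,\mathrm{Re}\,\mathbb E\big[\mathrm{sgn}(b^\top x)(q^\top x)e^{\mathrm i\omega a^\top x}\big].$$
The sign depends only on $x'$. Given $x'$, each integrand is $e^{\mathrm i\lambda s}$ times a polynomial in $s$ of degree at most two, whose coefficients have expected modulus at most $C$. For $j=0,1,2$, we have $|\mathbb E[s^je^{\mathrm i\lambda s}]|\le(1+\lambda^2)e^{-\lambda^2/2}$. Hence $\|J(a,b)\|\le C\omega^3e^{-K^2/8}$. ∎

Write $g=g_S$, $R=R_S$, $\varphi=\varphi_S$ and $\theta=K^{-19}$. If $S\ne\emptyset$, let $r_*=\min_{\ell\in S}r_\ell$.

For the input of a pass, put $e=\max_{\ell\in S}\|v_\ell-w_\ell\|$, with $e=0$ if $S$ is empty. Let $e'$ be the maximum output error over $S\cup\{0\}$. The error caused by freezing the signs is
$$\zeta=\sum_{\ell\in S}\zeta_\ell,\qquad\zeta_\ell(x)=|w_\ell^\top x|-\mathrm{sgn}(a_\ell^\top x)\,w_\ell^\top x.$$

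**Lemma C.7 (Wrong signs).** *If $e\le\theta r_*$, then for each $\ell\in S$,*
$$\sin\angle(a_\ell,u_\ell)\le e/r_*,\qquad\mathbb P(\zeta_\ell\ne0)\le e/(2r_*),\qquad\|\zeta_\ell\|_{L_2}\le2e\sqrt\theta.$$

*Proof.* The angle $\alpha$ between $v_\ell$ and $w_\ell$ is acute. The distance from $w_\ell$ to the line through $v_\ell$ is $r_\ell\sin\alpha\le e$. The two signs differ on a wedge of probability $\alpha/\pi\le(\sin\alpha)/2$.

Let $\varrho$ be the length of the projection of $x$ onto the plane of $v_\ell$ and $w_\ell$. It is independent of the polar angle, and $\mathbb E\varrho^2=2$. On the wedge, $\zeta_\ell=2|w_\ell^\top x|\le2\varrho\, r_\ell\sin\alpha\le2e\varrho$. Hence $\mathbb E\zeta_\ell^2\le4e^2\theta$. If $\alpha=0$, then $\zeta_\ell=0$ and the claims are immediate. ∎

**Lemma C.8 (One pass).** *Suppose that $S=\emptyset$ or $e\le\theta r_*$. With probability at least $1-CK^{-3}$, the system (3) is nonsingular and both of the following hold.*

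1. *We have $e'\le\varphi/2+e/4$.*
2. *If $\zeta$ vanishes on the batch, then $e'\le\varphi/2$.*

*Proof.* Let $\mathbf w=(w_0,(w_\ell)_{\ell\in S})$, $\nu=y-F$ and $\widehat J=\widehat{\mathbb E}[Z\Phi^\top]$. Then $y=\Phi^\top\mathbf w+g+\nu+\zeta$. Whenever $\widehat J$ is invertible, (3) gives the exact identity
$$\mathbf v-\mathbf w=\widehat J^{-1}\big(\widehat{\mathbb E}[Zg]+\widehat{\mathbb E}[Z\nu]+\widehat{\mathbb E}[Z\zeta]\big).\tag{10}$$

*Conditioning.* For unit vectors, $\sin\angle(a,b)=\|aa^\top-bb^\top\|$, so this quantity obeys the triangle inequality. By Lemma C.7, $\sin\angle(a_\ell,a_j)$ and $\sin\angle(a_\ell,u_j)$ are at least $\Delta-2\theta\ge\Delta/2$ whenever $j\ne\ell$.

The functions $Z_a(x)$ and $\mathrm{sgn}(a^\top x)x$ are even in $x$, so they are uncorrelated with $x$. By Lemma C.6, $\mathbb E[Z\Phi^\top]$ thus differs negligibly from $\mathrm{diag}(I,\beta I,\dots,\beta I)$.

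Each block of $Z\Phi^\top$ has the form $h_1(x)xx^\top+\omega h_2(x)ax^\top$, with $|h_1|,|h_2|\le1$ and $\|a\|=1$. Lemma C.1 gives
$$\mathbb E\big\|\widehat J-\mathbb E[Z\Phi^\top]\big\|\le C(k+1)^2\omega K^{-70}\le CK^{-66}.$$
Consequently, with probability at least $1-K^{-3}$,
$$\|\widehat J^{-1}\|\le4\omega,\qquad\|\widehat{\mathbb E}[xx^\top]\|\le2.$$
On this event, for every function $h$, Cauchy–Schwarz bounds each block of $\widehat{\mathbb E}[Zh]$ by $(\sqrt2+\omega)(\widehat{\mathbb E}h^2)^{1/2}$. Hence
$$\|\widehat J^{-1}\widehat{\mathbb E}[Zh]\|\le8\omega^2\sqrt{k+1}\,(\widehat{\mathbb E}h^2)^{1/2}\le K^5(\widehat{\mathbb E}h^2)^{1/2}.\tag{11}$$

*Omitted neurons.* We have $\mathbb E[xg]=0$ and $\mathbb E[Z_{a_\ell}g]=\sum_{j\in[k']\setminus S}J(a_\ell,u_j)w_j$. By Lemma C.6, $\|\mathbb E[Zg]\|$ is at most $R$ times a negligible quantity. Moreover,
$$\mathbb E\big[\|Z\|^2g^2\big]\le(\mathbb E\|Z\|^4)^{1/2}(\mathbb Eg^4)^{1/2}\le CK(d+\omega^2)R^2\le CK^5dR^2.$$
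The expected squared fluctuation of $\widehat{\mathbb E}[Zg]$ is therefore at most $CK^{-135}R^2$. With probability at least $1-K^{-3}$, we get $\|\widehat{\mathbb E}[Zg]\|\le K^{-65}R$. This term contributes at most $4K^{-63}R\le\varphi/4$ to (10).

*Label error.* By (11), this term contributes at most $K^5\tau\le\varphi/4$.

*Wrong signs.* By Lemma C.7 and Markov's inequality, $(\widehat{\mathbb E}\zeta^2)^{1/2}\le K^{3/2}\cdot2Ke\sqrt\theta=2K^{-7}e$ with probability at least $1-K^{-3}$. By (11), this term contributes at most $2K^{-2}e\le e/4$. It contributes nothing if $\zeta$ vanishes on the batch. ∎

**Completion of the proof of Theorem C.5.** If $S=\emptyset$, then $\zeta=0$ and Lemma C.8 gives the result directly.

Otherwise, each successful pass gives
$$e'\le\varphi/2+e/4\le\max\{\varphi,e/2\}.$$
Since $\varphi\le\theta r_*$, the hypothesis $e\le\theta r_*$ persists. After $2K$ successful passes, one of two cases holds.

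- If $e\le\varphi$, a successful last pass gives $e'\le\varphi$.
- Otherwise $e\le4^{-K}r_*$. By Lemma C.7, the probability that $\zeta$ is nonzero somewhere on the last batch is at most $nk4^{-K}\le K^{141}2^{-K}$, which is negligible. Part 2 of Lemma C.8 then gives $e'\le\varphi/2$, however small $\varphi$ is.

The total failure probability is at most $(2K+1)CK^{-3}$ plus a negligible quantity, which is $O(K^{-2})$. ∎

### C.6 Proof of Theorem 4.2(b) and (c) (Sign orientation)

By part (a), we know $w_0$ and a matrix $V=[v_1,\dots,v_k]$ such that, after relabeling, $w_\ell=s_\ell v_\ell$ for unknown signs $s_\ell$.

**Part (b).** If $k=1$, return $w_0$. Otherwise, order the vectors so that $v_1$ has the largest norm, and consider
$$\psi(z)=\|Vz-w_0\|^2/\|v_1\|^2,\qquad z\in[-1,1]^k.$$
This convex quadratic takes values in $[0,4k^2]$ and vanishes at $z=s$.

For a convex function on this box with values in $[-B,B]$, the ellipsoid method finds a feasible point within $2B\sqrt k\,e^{-t/(2k^2)}$ of the minimum after $t\ge k^2\log k$ steps (Bubeck, 2015, Theorem 2.4). Each step uses only arithmetic, comparisons and square roots. Thus $O(k^2\log(2k/\eta))$ steps give a point $z$ with $\psi(z)<\eta^2$.

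Put $\alpha_\ell=1-s_\ell z_\ell\ge0$, so that $w_0-Vz=\sum_\ell\alpha_\ell w_\ell$. Assumption 4.1 yields
$$\eta\alpha_1\|v_1\|\le\|w_0-Vz\|<\eta\|v_1\|.$$
Hence $\alpha_1<1$, and $s_1=\mathrm{sgn}(z_1)$. Subtract $s_1v_1$ from $w_0$, delete $v_1$, and repeat. The remaining weights still satisfy Assumption 4.1 with the same $\eta$. ∎

**Part (c).** Let $a_0$ be the first coordinate of $w_0$, and let $a_\ell$ be the first coordinate of $v_\ell$. Put $H=2^{k+1}(k+1)$, and let $M$ be the least power of two with
$$M\ge\frac{2(k+2)H(4H+1)^k}{\sigma\delta}.$$
Then $\log M=O(k^2+\log\frac1{\sigma\delta})$. Since $|a_j|\le k$, the integers $\lfloor Ma_j\rfloor$ can be computed by bisection.

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb Z^{k+1}$, and consider the lattice generated by the vectors $(\mathbf e_j,\lfloor Ma_j\rfloor)\in\mathbb Z^{k+2}$. Because $a_0=\sum_\ell s_\ell a_\ell$, the coefficients $(-1,s_1,\dots,s_k)$ give a lattice vector of length at most $2(k+1)$.

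In a lattice of rank $k+1$, the LLL algorithm finds in polynomial time a nonzero vector at most $2^{k/2}$ times as long as the shortest one (Lenstra et al., 1982). Its output here has length at most $H$. Its coefficients $c_j$ therefore satisfy $|c_j|\le H$ and
$$\Big|\sum_{\ell=1}^k(c_0+c_\ell s_\ell)\,w_{\ell,1}\Big|=\Big|\sum_{j=0}^kc_ja_j\Big|\le\frac{(k+2)H}M.$$

For a fixed nonzero $b\in\mathbb Z^k$, the variable $\sum_\ell b_\ell w_{\ell,1}$ has density at most $1/\sigma$. Take a union bound over all nonzero $b$ with $\|b\|_\infty\le2H$. With probability at least $1-\delta$, none of these sums has modulus at most $(k+2)H/M$. This event does not depend on the order of the weights or on the signs $s_\ell$.

On this event, $c_0+c_\ell s_\ell=0$ for every $\ell$. Since the coefficient vector is nonzero, $c_0\ne0$, and $s_\ell=-c_\ell/c_0$. ∎
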